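# Beyond Cyclic Coloring: Substitution with Overlapping Groups and Estimation of Sparse Hessian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sparse Hessian matrix can be estimated from a few gradient differences by solving for its entries one at a time. Coleman and Cai characterized such substitution methods when the differencing directions come from a partition of the columns. The least number of directions is then the cyclic (acyclic) chromatic number of the adjacency graph.

We remove the partition restriction. For a graph of degeneracy $\kappa$ and degrees at most $\Delta$, we show that $(1+\varepsilon)\kappa+O_\varepsilon(\log\Delta\log\log\Delta)$ directions allow recovery by substitution. If no two vertices have more than $\lambda$ common neighbours, then $(1+\varepsilon)\rho+O_\varepsilon((\lambda+\log\log\Delta)\log\Delta)$ directions suffice, where $\rho$ is the largest ratio of edges to vertices in a subgraph. Every linear recovery method needs more than $\rho$ directions, so substitution is asymptotically optimal among all such methods whenever $(\lambda+\log\log\Delta)\log\Delta=o(\rho)$. The term $\log\Delta\log\log\Delta$ is necessary in both bounds. Over graphs with $n$ vertices and degeneracy at most $\kappa$, where $2\le\kappa<n$, the worst case is $\Theta(\kappa+\log\kappa\log n)$. These results count directions; roundoff is not analyzed.

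## 1. Introduction

Let $f:R^n\to R$ be a smooth function whose Hessian has a known sparsity pattern. The difference $\nabla f(x+d)-\nabla f(x)$ approximates $\nabla^2f(x)d$. One therefore wants a short list of directions $d_1,\dots,d_p$ such that every symmetric matrix $H$ with the given pattern can be recovered from $Hd_1,\dots,Hd_p$. We treat all diagonal entries as unknown and describe the off-diagonal pattern by the adjacency graph $G=(V,E)$.

The *density* $\rho$ of $G$ is the maximum of $|E(G[U])|/|U|$ over nonempty $U\subseteq V$. The *degeneracy* $\kappa$ is the largest minimum degree of a subgraph, so $\rho\le\kappa\le2\rho$. We let $\Delta\ge4$ be an upper bound on the degrees, and $\lambda\ge1$ an integer upper bound on the number of common neighbours of two distinct vertices. The symbol $\log$ denotes the logarithm to base 2.

The matrices supported on $G[U]$ form a space of dimension $|E(G[U])|+|U|$, and $p$ products reveal only $p|U|$ numbers about them. Hence, however the equations are solved,

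$$p\ \ge\ \rho+1. \tag{1.1}$$

Curtis, Powell, and Reid [1974] introduced the idea of partitioning the columns into groups and using one direction for each group. Powell and Toint [1979] exploited symmetry and introduced *substitution methods*, in which each entry is computed from one equation and from entries already found. Coleman and Moré [1984] studied these schemes as coloring problems. Coleman and Cai [1984] then characterized the partitions that work. A *cyclic coloring*, now usually called acyclic, is a proper coloring with at least three colors on each cycle.

**Theorem 1.1** (Coleman and Cai). A partition of the columns admits recovery by substitution exactly when it is a cyclic coloring of $G$.

Thus the best partition has $\chi_o(G)$ groups, where $\chi_o$ is the cyclic chromatic number. This can be far above (1.1). It is unbounded on graphs of degeneracy 2, and it can be of order at least $\Delta^{4/3}/(\log\Delta)^{1/3}$ (Alon, McDiarmid, and Reed [1991]). It is also NP-hard to approximate within $n^{1/3-\varepsilon}$ (Gebremedhin, Tarafdar, Manne, and Pothen [2007]).

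Powell and Toint gave an example in which it helps to put a column in several groups. Coleman and Cai mention this possibility in their closing remarks, and Hossain and Steihaug [2001] used substitution to improve on a given partition for Jacobians. The general guarantees that we know of, however, give up substitution and solve dense systems. Newsam and Ramsdell [1983] did this for Jacobians. Musco and Ramesh [2026] showed that degeneracy determines, within a factor of 2, the number of products needed for an unsymmetric matrix. For symmetric $H$ their elimination argument needs $\kappa+1$ dense directions. Unrestricted linear recovery is also related to generic rigidity (see Gross and Sullivant [2018], and Krivelevich, Lew, and Michaeli [2026] for pseudorandom graphs), but a rank condition does not supply a substitution order.

In this paper we extend Theorem 1.1 to arbitrary families of groups and estimate the least number $s(G)$ of groups in a substitution method. The main result, Theorem 2.3, says that

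$$s(G)\le(1+\varepsilon)\kappa+O_\varepsilon(\log\Delta\log\log\Delta),$$

$$s(G)\le(1+\varepsilon)\rho+O_\varepsilon\big((\lambda+\log\log\Delta)\log\Delta\big).$$

The first bound gives $s(G)\le(1+o(1))\Delta$ for all graphs, which partitions cannot achieve. The second matches (1.1) asymptotically when its last term is small. For example, every $\Delta$-regular graph with $\lambda=o(\Delta/\log\Delta)$ has

$$s(G)=(\tfrac12+o(1))\Delta .$$

This is half the number of directions used by row-by-row elimination.

Several ingredients come from coding theory and hashing. The criterion in Theorem 2.1 is the stopping set criterion of Di et al. [2002]. Our main groups follow the spatially coupled distribution of Walzer [2021], which builds on the threshold saturation results of Kudekar, Richardson, and Urbanke [2011]. Lemma 4.4 is in the spirit of the potential function argument of Yedla et al. [2012]. Lemma 4.1 is a variant of the stacked tables of Fleischhacker et al. [2023].

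In our terms, Walzer and Fleischhacker et al. recover a single row. The new difficulty is that near the bound (1.1) a row may have only half as many equations as unknowns. The rows must then help one another, along a prescribed graph, while all of them use the same groups.

Section 2 gives the characterization and states the main theorem. Section 3 contains lower bounds and a complexity result. Section 4 constructs the groups and proves the main theorem. Section 5 discusses what remains open.

## 2. Substitution Methods and Overlapping Groups

The *unknowns* are the pairs $uv$ with $u=v$ or $uv\in E$, where $uv$ and $vu$ are identified. Let $C_1,\dots,C_p$ be arbitrary subsets of $V$, called *groups*, and let $d_k$ be any vector with support $C_k$. *Equation* $(u,k)$ is

$$\sum_{v\in C_k\cap N[u]}H_{uv}\,(d_k)_v=(Hd_k)_u ,$$

where $N[u]$ consists of $u$ and its neighbours.

**Definition.** A family of groups is *substitutable* if the unknowns can be ordered so that each occurs in an equation whose other unknowns all precede it. The *substitution number* $s(G)$ is the least size of a substitutable family.

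Only supports matter here, so the definition covers every choice of directions. Call a nonempty set of unknowns *blocking* if no equation contains exactly one of its members.

**Theorem 2.1.** A family of groups is substitutable if and only if it has no blocking set. In that case the map $v\mapsto\{k:v\in C_k\}$ is a cyclic coloring of $G$.

*Proof.* Suppose that the family is substitutable and $S$ is a nonempty set of unknowns. The equation used for the first member of $S$ contains no other member of $S$. Conversely, if there is no blocking set, then at every stage some equation contains exactly one unsolved unknown.

If adjacent vertices $u,v$ belong to the same groups, then every equation contains zero or two of $uu,uv,vv$. If a cycle alternates between two sets of groups, then every equation contains zero or two of its edges. Either situation gives a blocking set. •

This contains Theorem 1.1. Indeed, the classes of a cyclic coloring have no blocking set: each diagonal unknown is alone in an equation, and each nonempty set of edges has a leaf within some two-colored forest.

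**Corollary 2.2.** $\max\{\rho+1,\ \log\chi_o(G)\}\le s(G)\le\chi_o(G)$. •

The exponential gap allowed here does occur. Let $\Gamma$ be a graph with $\nu$ vertices. Following the reduction of Coleman and Cai, form $\Gamma'$ by replacing each edge with $\nu$ paths of length two. A cyclic coloring of $\Gamma'$ with fewer than $\nu$ colors restricts to a proper coloring of $\Gamma$. Otherwise the ends of some edge, together with two equally colored middle vertices, would form a two-colored cycle.

Now color $\Gamma$ optimally and write the colors in binary. For each bit take the group of old vertices whose color has a 1 in that bit. Add the group of all old vertices and the group of all new vertices. These last two groups give the diagonal. At a new vertex, some bit group contains exactly one of the two neighbours and gives that edge. The group of all old vertices then gives the other edge. Hence

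$$\chi_o(\Gamma')\ge\chi(\Gamma),\qquad s(\Gamma')\le\lceil\log\chi(\Gamma)\rceil+2. \tag{2.1}$$

Our main theorem bounds $s(G)$ for an arbitrary graph.

**Theorem 2.3.** For every $\varepsilon>0$ there is a constant $c_\varepsilon$ such that the following hold for every graph $G$ with degrees at most $\Delta$, where $\Delta\ge4$.

(a) $s(G)\le(1+\varepsilon)\kappa+c_\varepsilon\log\Delta\log\log\Delta$.

(b) If no two vertices have more than $\lambda\ge1$ common neighbours, then

$$\rho+1\ \le\ s(G)\ \le\ (1+\varepsilon)\rho+c_\varepsilon(\lambda+\log\log\Delta)\log\Delta .$$

Moreover, for $n\ge4$, families of these sizes with $n$ in place of $\Delta$ can be drawn at random so as to be substitutable with probability at least $1-1/n$. The distribution depends only on $\varepsilon,n,\kappa$ in (a), and on $\varepsilon,n,\rho,\lambda$ in (b).

The proof is in Section 4. We first examine how far the bounds could be improved.

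## 3. The Substitution Number

The complete graph has $s(K_n)=n$. With fewer directions there is a nonzero vector $w$ orthogonal to all of them, and $ww^T$ cannot be distinguished from 0. Since $K_n$ has $\kappa=n-1$ and $\rho=(n-1)/2$, the coefficient of $\kappa$ in (a) cannot go below 1, and (b) must depend on $\lambda$.

The remaining term is also necessary, even when $\lambda=1$. The construction uses random sets of many sizes, as in the radio broadcast bound of Alon, Bar-Noy, Linial, and Peleg [1991]. We analyze it by an entropy argument.

**Theorem 3.1.** There is $c_0>0$ with the following property. For all sufficiently large $n$ and all integers $2\le\kappa\le\log n$, some bipartite graph $G$ with $n$ vertices, no 4-cycle, and degeneracy at most $\kappa$ has $s(G)\ge c_0\log\kappa\log n$.

*Proof.* Put $N=\lfloor\sqrt n\rfloor$, $J=\lfloor\log\kappa\rfloor$ and $p=\lfloor J(\log N)/100\rfloor$. Let $X$ be a set of size $N$. For each $a\in\{1,2,4,\dots,2^{J-1}\}$, draw $\lceil N^{6/5}\rceil$ independent uniform tuples from $X^{2a}$.

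Fix subsets $C_1,\dots,C_p$ of $X$. Call a tuple *blind* if its entries are distinct and no $C_k$ contains exactly one of them. Let $O_a\in\{0,1\}^p$ record which sets $C_k$ are met by a uniform $a$-tuple.

Unless it is constant, bit $k$ of $O_a$ is 0 with probability $e^{-\tau}$, where $\tau=-a\ln(1-|C_k|/N)$. The binary entropy of $x$ is at most $2\sqrt{x(1-x)}$, so this bit has entropy at most $2\min\{\sqrt\tau,e^{-\tau/2}\}$. Since $\tau$ doubles with $a$, the sum of these entropies over $a$ is at most

$$\frac{2}{1-2^{-1/2}}+2\sum_{j\ge0}e^{-2^{j-1}}<10 .$$

Hence some $O_a$ has entropy at most $10p/J\le(\log N)/10$. By Jensen's inequality, two independent copies of this $O_a$ agree with probability at least $N^{-1/10}$.

A $2a$-tuple with distinct entries is blind if its two halves meet the same sets. A uniform $2a$-tuple is therefore blind with probability at least $N^{-1/10}-\kappa^2/N\ge\frac12N^{-1/10}$. By the Chernoff bound, at least $\frac14N^{11/10}$ of our tuples are blind, except with probability $\exp(-N^{11/10}/16)$. There are $2^{Np}$ choices of the subsets, and $p=O(\log^2N)$. So with probability $1-o(1)$ the conclusion holds for every choice.

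The expected number of pairs of tuples sharing two distinct elements is $O(J^2N^{12/5}\kappa^4/N^2)=o(N)$. We can thus fix an outcome that also has at most $N$ such pairs. Delete one tuple from each pair, and delete all tuples with repeated entries. For every choice of $p$ subsets, more than $Np$ blind tuples remain.

Form $G$ from $X$ by adding a vertex for each remaining tuple, joined to the entries of that tuple. Add isolated vertices to reach $n$. This graph is bipartite, has no 4-cycle, and has degeneracy at most $\kappa$.

Suppose that $G$ has a substitutable family of $p$ groups, some possibly empty. Restrict the groups to $X$ to define blindness. Each equation solves at most one unknown, so the rows in $X$ solve at most $Np$ edges. Hence there is a blind tuple $w$ all of whose edges are solved in row $w$. But each equation in that row contains either none or at least two of these edges, so none of them can be solved first. Therefore $s(G)>p$. •

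Taking $\kappa=\lfloor\log n\rfloor$ and $\Delta=n$ shows that the term $\log\Delta\log\log\Delta$ cannot be replaced by one of smaller order in either part of Theorem 2.3.

**Corollary 3.2.** Uniformly for $2\le\kappa<n$, the maximum of $s(G)$ over graphs with $n$ vertices and degeneracy at most $\kappa$ is $\Theta(\kappa+\log\kappa\log n)$.

*Proof.* The upper bound is (4.1) below. The graph $K_{\kappa+1}$ with isolated vertices added needs $\kappa+1$ groups. Together with Theorem 3.1, this gives the lower bound for bounded $n$ and for $\kappa\le\log n$. For $\kappa>\log n$, apply Theorem 3.1 with degeneracy $\lfloor\log n\rfloor$ and use $\log\kappa\log n\le\kappa+\log n\log\log n$. •

By Theorem 2.3(a) and (1.1), random groups are within a factor $2+o(1)$ of optimal when $\kappa/(\log n\log\log n)\to\infty$. On very sparse graphs the situation is different.

**Theorem 3.3.** Let $\gamma\ge1$ be a constant. Unless $P=NP$, no polynomial time algorithm finds a substitutable family of at most $\gamma s(G)$ groups for every bipartite graph $G$ of degeneracy at most 2.

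*Proof.* Run such an algorithm on $\Gamma'$. By (2.1) and Theorem 2.1, it yields a cyclic coloring of $\Gamma'$ with at most $(8\chi(\Gamma))^\gamma$ colors. If fewer than $\nu$ colors are used, this restricts to a proper coloring of $\Gamma$. Otherwise give each vertex of $\Gamma$ its own color. The number of colors is at most

$$\min\{\nu,(8\chi(\Gamma))^\gamma\}\le8\nu^{1-1/\gamma}\chi(\Gamma).$$

But for every $\delta>0$ it is NP-hard to approximate the chromatic number within $\nu^{1-\delta}$ (Zuckerman [2007]). •

## 4. Algorithms

We combine two independent random families. The *coupled* groups solve nearly all of a row with very little waste. The *stacked* groups are wasteful by a constant factor, but they are needed only for what is left over. We begin with the stacked groups.

Say that a family *resolves* a set $S\subseteq V$ if $S$ can be ordered so that each member lies in a group containing no later member. If $S\subseteq N[u]$ is resolved and the entries of row $u$ outside the columns $S$ are known, then substitution completes row $u$.

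**Lemma 4.1.** For integers $h,m\ge1$ there is a random family of at most $32h+8m\lceil\log h\rceil$ groups that resolves any fixed set of at most $h$ vertices with probability at least $1-2^{-m}$. Different vertices choose their groups independently.

*Proof.* For each power of two $a$ with $1\le a<h$, in decreasing order, take $8(2a+m)$ independent groups. Each of these contains each vertex independently with probability $1/(2a)$. End with the group $V$. The total is within the stated bound.

Process the groups in order, deleting a member of the current set whenever it is the only member in the group. Suppose that stage $a$ starts with at most $2a$ members, as the first stage does. While the size $x$ exceeds $a$, each group causes a deletion with probability

$$\frac{x}{2a}\Big(1-\frac1{2a}\Big)^{x-1}\ge\frac1{2e}.$$

Each group therefore multiplies the expectation of $2^{x-a}\mathbf 1_{x>a}$ by at most $1-1/(4e)$. Since $(1-1/(4e))^8<\frac12$, the stage ends with $x>a$ with probability at most $2^{-a-m}$. These probabilities sum to less than $2^{-m}$. If no stage fails, at most one member remains, and $V$ removes it. •

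Order $V$ so that each vertex has at most $\kappa$ later neighbours. Apply the lemma to the $n$ sets consisting of a vertex and its later neighbours, and complete the rows in this order. A union bound gives

$$s(G)\le32(\kappa+1)+8(\lceil\log n\rceil+1)\lceil\log(\kappa+1)\rceil . \tag{4.1}$$

We turn to the coupled groups. Let $\ell\ge2$, $L\ge1$ and $M\ge2\ell^2$ be integers, and put $P=LM$. Divide $[0,L+1)$ into $(L+1)M$ *cells* of length $1/M$. A *label* is a pair $(t,\xi)\in[0,L)\times[0,1)^\ell$, and its *points* are $t+\xi_1,\dots,t+\xi_\ell$.

```
Algorithm coupled_groups
  for each vertex v, independently, do
    draw a label uniformly among those whose ℓ points lie in distinct cells
  od
  for each cell k do C_k ← {v : v has a point in cell k} od
end coupled_groups
```

Let $F$ be a graph and let $A$ be a nonempty set of vertices meeting every edge of $F$. We consider substitution that uses only rows in $A$ and avoids diagonal unknowns. No edge is *solved within 0 rounds*. An edge is *solved within $r$ rounds* if it can be written as $uv$ with $u\in A$ so that, for some $k$:

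- $v\in C_k$ and $u\notin C_k$;
- every other edge $uw$ of $F$ with $w\in C_k$ is solved within $r-1$ rounds.

For edges at a given vertex, this property depends only on the labels within distance $r+1$ of that vertex.

**Theorem 4.2.** Given $0<\alpha<1$, $K\ge1$ and an integer $L\ge1$, there are integers $\ell,R,c$ with the following property. Let $\lambda,m\ge1$ and $M\ge c\lambda m$ be integers, and put $P=LM$. Suppose that $F$ and $A$ are as above and that

(i) $|E(F)|\le(1-\alpha)P|A|$;

(ii) each vertex of $A$ has degree at most $KP$ in $F$;

(iii) each vertex of $A$ has at most $\lambda$ common neighbours in $F$ with any other vertex.

Then there is a vertex $u_0\in A$, not depending on the labels, such that with probability at least $1-2^{-m}$ all but at most $\alpha P$ of the edges at $u_0$ are solved within $R$ rounds.

Here is the idea. Groups near the left end of the interval are almost empty, so substitution starts there. It then advances to edges $uv$ with larger and larger $t_u+t_v$. If this front stalled at every vertex, almost every equation it had passed would have been spent on a different edge. By (i) there are too few edges for that.

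Lemmas 4.3 and 4.4 make this argument for an idealized recursion. We then show that the recursion bounds the true failure probabilities.

Put $\eta=\alpha/4$ and $\delta=\alpha/(6K)$. Choose $\beta\in(0,1)$, and then $\ell\ge2$, so that

$$\int_0^{1-\beta}-\ln(1-y)\,dy\ge1-\frac\alpha4,\qquad(1-\beta)^\ell\le\delta . \tag{4.2}$$

Write $\omega=\ell K$. Fix a continuously differentiable function $g$ with $0\le g'\le2$, equal to 0 on $(-\infty,-1]$ and to 1 on $[0,\infty)$.

We define functions $y_u^r(\xi,z)$ of $\xi\in[0,1]^\ell$ and real $z$. Put $y_u^r=1$ if $r=0$ or $u\notin A$. For $u\in A$, a neighbour $v$ of $u$ in $F$, and $r\ge0$, put

$$X^r_{uv}(\xi,\zeta,z)=\prod_{j=2}^{\ell}y_u^r(\xi,z-\zeta_1+\zeta_j)\ \prod_{i=1}^{\ell}y_v^r(\zeta,z-\zeta_1+\xi_i),$$

$$W_u^r(\xi,z)=\frac\ell P\sum_{v\in N_F(u)}\int X^r_{uv}(\xi,\zeta,z)\,d\zeta,$$

$$Y_u^{r+1}=\eta+g(z)W_u^r,\qquad y_u^{r+1}=1-\exp(-Y_u^{r+1}).$$

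Integrals in $\xi$ and $\zeta$ are over $[0,1]^\ell$, and a dot will denote $\partial/\partial z$. By (ii), $0\le W_u^r\le\omega$.

The following facts hold by induction on $r$. The function $y_u^r$ takes values in $(0,1]$ and is symmetric in the coordinates of $\xi$. Both $y_u^r$ and $\dot y_u^r$ are continuous. The functions $y_u^r$ and $Y_u^r$ are nondecreasing in $z$ and nonincreasing in $r$. In particular $\int\dot y_u^r\,dz\le1$. Finally,

$$y_u^r(\xi,z)\le y_u^r(\xi^*,z+1)\qquad\text{for all }\xi,\xi^*. \tag{4.3}$$

For (4.3), apply the induction hypothesis to the first product in $X^r_{uv}$ and monotonicity in $z$ to the second.

The key estimate says that the front does not steepen as $r$ grows.

**Lemma 4.3.** There is a constant $\Lambda$, depending only on $\ell,K,\eta$, such that $\dot y_u^r\le\Lambda$ and $\dot W_u^r\le2\ell\omega\Lambda$ everywhere, for all $u\in A$ and $r\ge0$.

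*Proof.* Let $T^r_{u,i}$ be the part of $\dot W_u^r$ that comes from differentiating factor $i$ of the second product:

$$T^r_{u,i}(\xi,z)=\frac\ell P\sum_{v\in N_F(u)}\int X^r_{uv}(\xi,\zeta,z)\,\frac{\dot y_v^r}{y_v^r}(\zeta,z-\zeta_1+\xi_i)\,d\zeta .$$

Differentiating factor $j$ of the first product contributes at most $\omega$ to $\dot W_u^r$. To see this, bound the other factors by 1 and integrate first in $\zeta_j$. Since $g'W_u^r\le2\omega$, we get

$$\dot Y_u^{r+1}\le(\ell+1)\omega+g\sum_{i=1}^\ell T^r_{u,i}. \tag{4.4}$$

The same device, integrating first in $\xi_i$, gives

$$\int_0^1T^r_{u,i}(\xi,z)\,d\xi_i\le\omega \tag{4.5}$$

for all values of $z$ and of the other coordinates of $\xi$.

Put $B=2\ell\omega^2/\eta^2$. We claim that

$$g\,T^r_{u,i}\le B\,Y_u^{r+1}\qquad\text{everywhere.} \tag{4.6}$$

This holds for $r=0$ because $T^0_{u,i}=0$. Let $r\ge1$. Neighbours outside $A$ contribute nothing to $T^r_{u,i}$. For $v\in A$ we have

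$$\frac{\dot y_v^r}{y_v^r}=\frac{\dot Y_v^r}{\exp(Y_v^r)-1}\le\frac{\dot Y_v^r}{Y_v^r}.$$

Apply (4.4), and use the induction hypothesis for the term with index 1 only. Since $Y_v^r\ge\eta$,

$$\frac{\dot y_v^r}{y_v^r}(\zeta,x)\le B+\frac1\eta\Big[(\ell+1)\omega+\sum_{j=2}^\ell T^{r-1}_{v,j}(\zeta,x)\Big].$$

We need this at $x=z-\zeta_1+\xi_i$, which does not involve $\zeta_2,\dots,\zeta_\ell$. By (4.5), the integral of the bracket over $\zeta$ is therefore at most $2\ell\omega$. Using $X^r_{uv}\le1$ on the bracketed part, we obtain

$$T^r_{u,i}\le BW_u^r+2\ell\omega^2/\eta=B(W_u^r+\eta).$$

Multiplying by $g\le1$ proves (4.6).

Now (4.4) and (4.6) give $\dot y=e^{-Y}\dot Y\le(\ell+1)\omega+\ell B$, and we take this number as $\Lambda$. The bound on $\dot W$ follows from the product rule. •

Put $Z=2L+2$ and $R=\lceil4\Lambda\omega(Z+1)/\alpha\rceil$.

**Lemma 4.4.** Some $u_0\in A$ satisfies $y^R_{u_0}(\xi,z)\le1-\beta$ for all $\xi$ and all $z\le2L+1$.

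*Proof.* Suppose not. By (4.3) and monotonicity, $y_u^r(\xi,Z)>1-\beta$ for all $u\in A$, all $\xi$, and all $r\le R$.

Fix $1\le r\le R$. For an edge $uv$ of $F$ consider

$$\prod_{j=1}^\ell y_u^r(\xi,z+\zeta_j)\ \prod_{i=1}^\ell y_v^r(\zeta,z+\xi_i).$$

This product lies in $[0,1]$ and is nondecreasing in $z$. So the integral of its $z$-derivative over $z,\xi,\zeta$ is at most 1.

Expand the derivative by the product rule. If $u\notin A$, the $\ell$ terms containing $\dot y_u^r$ vanish. If $u\in A$, they have equal integrals by symmetry, and replacing $z$ by $z-\zeta_1$ shows that each integral is $\iiint\dot y_u^r(\xi,z)X^r_{uv}(\xi,\zeta,z)$. The same holds at $v$. Summing over the edges gives

$$|E(F)|\ \ge\ P\sum_{u\in A}\int\!\!\int_{-1}^{Z}W_u^r\,\dot y_u^r\,dz\,d\xi . \tag{4.7}$$

We have

$$W_u^r\ge Y_u^{r+1}-\eta=(Y_u^r-\eta)-(Y_u^r-Y_u^{r+1}).$$

Also $Y_u^r=-\ln(1-y_u^r)$ and $y_u^r(\xi,-1)=1-e^{-\eta}$. Hence

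$$\int_{-1}^Z(Y_u^r-\eta)\,\dot y_u^r\,dz=\int_{1-e^{-\eta}}^{y_u^r(\xi,Z)}\big(-\ln(1-y)-\eta\big)\,dy\ \ge\ 1-\frac\alpha4-\eta=1-\frac\alpha2 .$$

For the inequality, extend the range down to 0, where the integrand is negative, and use (4.2).

Combining this with (4.7), (i) and Lemma 4.3 yields

$$\frac\alpha2\le\frac\Lambda{|A|}\sum_{u\in A}\int\!\!\int_{-1}^Z(Y_u^r-Y_u^{r+1})\,dz\,d\xi .$$

Average over $r=1,\dots,R$. The differences telescope and $Y_u^1-Y_u^{R+1}\le\omega$. Thus $\alpha/2\le\Lambda\omega(Z+1)/R\le\alpha/4$, a contradiction. •

*Proof of Theorem 4.2.* Take $u_0$ from Lemma 4.4. We may assume that its degree exceeds $\alpha P$.

We reveal the labels gradually. To *expose* a vertex is to reveal its label. The following procedure is used only in the analysis, and is called only for exposed vertices $u\in A$.

```
Procedure test(u,k,r)
  if r = 0 then return failure fi
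  for each neighbour w of u in F, in a fixed order, do
    if w is not exposed then
      ask whether w ∈ C_k
      if the answer is yes then
        expose w; its parent is u, and it is found through cell k
        run test(u,k',r-1) for each of the ℓ-1 cells k' ≠ k of w
        if w ∈ A then run test(w,k',r-1) for each of the ℓ cells k' of u fi
        if all these tests returned failure then return failure fi
      fi
    fi
  od
  return success
end test
```

First expose $u_0$. Then perform $m$ *trials* in succession, keeping all revealed information. A trial picks a neighbour $v$ of $u_0$ uniformly and independently, exposes it with parent $u_0$, and runs test$(u_0,k,R)$ for each of the $\ell$ cells $k$ of $v$. Put

$$b=\Big\lceil\frac\ell\delta\sum_{r=0}^R(4\ell^2K)^r\Big\rceil .$$

The trial is *aborted* as soon as one of the following occurs.

1. The chosen vertex $v$ is already exposed.
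2. A newly exposed vertex is adjacent in $F$ to an exposed vertex other than its parent.
3. A newly exposed vertex shares with an earlier exposed vertex a cell other than the one through which it was found. For $v$, any shared cell counts.
4. The trial makes its $(b+1)$st call to test.

A test interrupted by an abort returns neither success nor failure. A trial *succeeds* if it is not aborted and one of its $\ell$ initial tests returns success.

*A successful trial certifies its edge.* Consider a trial that is not aborted. In each call with row $u$ and cell $k$, the cell belongs to a specified neighbour $x$ of $u$, which is either a child or the parent of $u$. We attach the call to the edge $ux$.

By rule 3, the cells used with row $u$ in this trial are all different. We claim that $u\notin C_k$, and that the call skips no neighbour of $u$ in $C_k$ other than $x$. We argue in the order of the calls.

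If $x$ is a child of $u$, then by rule 3 no vertex exposed before $x$ lies in $C_k$. In particular $u\notin C_k$.

If $x$ is the parent of $u$, then $u$ was found by an earlier call with row $x$ and some cell $k_0$. For that call $x\notin C_{k_0}$, so $k\ne k_0$, and rule 3 gives $u\notin C_k$. By rule 2, $x$ is the only neighbour of $u$ exposed before $u$.

In both cases any other exposed neighbour of $u$ in $C_k$ was exposed after both $u$ and $x$. It is a child of $u$ by rule 2, and it was found through $k$ by rule 3. So it was found by this very call, which proves the claim.

Induction on $r$ now shows that if test$(u,k,r)$ returns success, its attached edge is solved within $r$ rounds. Indeed, every other edge $uw$ with $w\in C_k$ is attached to a successful test of depth $r-1$. Thus, when a trial succeeds, $u_0v$ is solved within $R$ rounds.

*The unexposed labels remain nearly uniform.* Every exposure in a trial is followed by a call or an abort. So over all trials, the number of tests and the number of exposed vertices are both at most $Q=(b+2)m$.

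From here on, constants in $O(\cdot)$ depend only on $\alpha,K,L$, and $c$ is chosen sufficiently large. Note that $\lambda Q/M=O(1/c)$.

Given the history, the unexposed labels are independent. Each is uniform among the labels that have distinct cells and avoid at most $Q$ specified cells. For an unrestricted uniform label, a given point lies in a given cell with probability at most $1/P$. Two given points share a cell with probability at most $1/M$. Hence the conditional density of an unexposed label is at most $1+\theta$ times the unrestricted uniform density, for a fixed $\theta=O(1/c)$ with $\theta\le1$. In particular, each question is answered yes with conditional probability at most $2\ell/P$.

*The recursion bounds the failure probability.* Let $u$ have label $(t,\xi)$, and let $\sigma$ be any point of cell $k$. We claim that, whatever the history at the time of the call,

$$\Pr[\text{test}(u,k,r)\text{ returns failure}]\le y_u^r(\xi,t+\sigma). \tag{4.8}$$

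This is trivial for $r=0$. Let $r\ge1$ and consider the turn of a neighbour $w$. Suppose that its label $(t',\zeta)$ has first point $\sigma'=t'+\zeta_1$ in cell $k$. The other points of $w$ are $\sigma'-\zeta_1+\zeta_j$, and the points of $u$ are $t+\xi_i$. Apply the induction hypothesis to the subsidiary tests one after another. They all return failure with probability at most $X^{r-1}_{uw}(\xi,\zeta,t+\sigma')$.

Any of the $\ell$ points of $w$ may be the one in cell $k$. By symmetry, the conditional probability of returning failure at the turn of $w$ is at most

$$\pi_w=(1+\theta)\frac\ell L\int_{\text{cell }k}\int X^{r-1}_{uw}(\xi,\zeta,t+\sigma')\,d\zeta\,d\sigma' .$$

This bound does not depend on the preceding turns. We have $\pi_w\le2\ell/P=O(1/c)$, and by Lemma 4.3,

$$\sum_w\pi_w=(1+\theta)M\int_{\text{cell }k}W_u^{r-1}(\xi,t+\sigma')\,d\sigma'\le W_u^{r-1}(\xi,t+\sigma)+O(1/c).$$

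The probability of not returning failure is therefore at least

$$\prod_w(1-\pi_w)\ge\exp\big(-W_u^{r-1}(\xi,t+\sigma)-O(1/c)\big).$$

For large $c$ the error term is at most $\eta$. Since $t+\sigma\ge0$, we have $g(t+\sigma)=1$, and (4.8) follows.

Always $t+\sigma\le2L+1$. So by Lemma 4.4 and (4.2), the $\ell$ initial tests of a trial all return failure with probability at most $\delta$.

*Aborts are rare.* A test asks at most $KP$ questions, and each yes leads directly to at most $2\ell$ calls. The expected number of calls of depth $r-1$ is thus at most $4\ell^2K$ times that of depth $r$. By Markov's inequality and the choice of $b$, rule 4 applies with probability at most $\delta$.

For the initial vertex $v$, condition (iii) bounds the probability of rules 1 and 2 by $(1+\lambda)Q/(\alpha P)$. Rule 3 has probability at most $2\ell^2Q/P$.

For the other vertices, (iii) shows that at most $\lambda Q$ questions of a test in row $u$ concern a vertex adjacent to an exposed vertex other than $u$. So rule 2 has probability at most $2b\ell\lambda Q/P$.

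Given $t'$ and one point of an unrestricted uniform label, each other point lies in a given cell with probability at most $1/M$. At most $\ell Q$ cells belong to exposed vertices. So a question produces a yes that triggers rule 3 with probability at most $(2\ell/P)(\ell^2Q/M)$. A trial asks at most $bKP$ questions.

All these bounds for rules 1 to 3 total $O(1/c)$, which is at most $\delta$ for large $c$.

*Conclusion.* Given the earlier trials, each trial succeeds with probability at least $1-3\delta$. Let $\varphi$ be the fraction of edges at $u_0$ that are not solved within $R$ rounds. The $m$ choices of $v$ are independent of each other and of the labels. Hence

$$\mathbb E\,\varphi^m=\Pr[\text{no chosen edge is solved within }R\text{ rounds}]\le(3\delta)^m .$$

It follows that $\Pr[\varphi>6\delta]\le2^{-m}$. Since $u_0$ has degree at most $KP$ and $6\delta K=\alpha$, the theorem is proved. •

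We can now combine the two families.

*Proof of Theorem 2.3.* The lower bound is (1.1). For the upper bounds assume $\varepsilon\le1$. Put $\alpha=\varepsilon/100$, $K=2/\alpha$ and $L=\lceil1/\alpha\rceil$, and take $\ell,R,c$ from Theorem 4.2.

In case (a) put $q=\kappa$ and $\lambda=1$. In case (b) put $q=\rho$. The integer $m$ will be chosen below. Let $M$ be the least integer with $M\ge c\lambda m$ and $P=LM\ge q/(1-\alpha)^2$. Draw the coupled groups. Independently, draw the stacked groups with $h=\lfloor\alpha P\rfloor+1$.

For each nonempty $U\subseteq V$ we choose $A\subseteq U$, and let $F$ consist of the edges of $G[U]$ that meet $A$.

In case (a), let $A$ consist of one vertex of minimum degree in $G[U]$. Then $F$ is a star with at most $\kappa\le(1-\alpha)P$ edges, and (i) to (iii) hold.

In case (b), let $A$ be the set of vertices of degree at most $KP$ in $G[U]$. At most $2\rho|U|/(KP)\le\alpha|U|$ vertices of $U$ lie outside $A$. Thus

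$$|E(F)|\le\rho|U|\le\frac{\rho|A|}{1-\alpha}\le(1-\alpha)P|A|,$$

and again (i) to (iii) hold.

Start with $U_1=V$. Let $(F_i,A_i)$ be the pair chosen for $U_i$, let $u_i$ be the vertex supplied by Theorem 4.2, and put $U_{i+1}=U_i\setminus\{u_i\}$. This ordering of $V$ does not depend on the random groups.

Let $S_i$ consist of $u_i$ and those neighbours $w$ in $F_i$ for which $u_iw$ is not solved within $R$ rounds in $(F_i,A_i)$. Let $\mathcal B_i$ be the event that $|S_i|>h$ or that the stacked groups do not resolve $S_i$. The set $S_i$ depends only on the coupled groups. By Theorem 4.2 and Lemma 4.1,

$$\Pr[\mathcal B_i]\le2^{1-m}.$$

Suppose that no $\mathcal B_i$ occurs. We show by induction that substitution completes every row. Assume that rows $u_1,\dots,u_{i-1}$ are known. By symmetry, so are the corresponding columns. For $u\in A_i$ with $u\notin C_k$, every remaining unknown of equation $(u,k)$ is then an edge of $F_i$. So each edge solved within $R$ rounds in $(F_i,A_i)$ can be obtained by substitution in $G$. After that, row $u_i$ is known outside the columns $S_i$, and the stacked groups complete it. The family is therefore substitutable.

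The event $\mathcal B_i$ is determined by the random choices at vertices within distance $R+1$ of $u_i$. It is thus mutually independent of all the other events except at most $\Delta^{2R+3}-1$ of them. The Lovász local lemma (see Alon and Spencer [2016]) says that events of probability at most $\pi$, each mutually independent of all but $D-1$ others, can all be avoided if $e\pi D\le1$. It applies with

$$m=\lceil(2R+3)\log\Delta\rceil+3 .$$

If instead $m=\lceil2\log n\rceil+1$, a union bound shows that no $\mathcal B_i$ occurs with probability at least $1-1/n$. The ordering was used only in the analysis, so the distribution of the groups depends only on the stated parameters.

It remains to count. There are $(L+1)M\le(1+\alpha)P$ coupled groups. Since $\log h\le\log m+h/m$, there are at most $40h+8m(\log m+1)$ stacked groups. Also $P\le q/(1-\alpha)^2+L(c\lambda m+1)$. The total is at most

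$$\frac{1+41\alpha}{(1-\alpha)^2}\,q+O_\varepsilon(\lambda m+m\log m)\ \le\ (1+\varepsilon)q+O_\varepsilon(\lambda m+m\log m).$$

The two choices of $m$ give all the assertions. •

To recover $H$ one need not know the ordering in this proof. Keep, for each equation, its residual and the number of its unsolved unknowns. Whenever a count equals 1, solve that equation and update the at most $2p$ equations containing the solved unknown. By Theorem 2.1 this process finishes, in any order, exactly when the family is substitutable. It takes $O(p(n+|E|))$ operations and $O(pn+|E|)$ space. Run on the counts alone, it checks a random family before any gradient is evaluated.

## 5. Concluding Remarks

Cyclic coloring measures the cost of substitution when the groups must be disjoint. Once they may overlap, the cost is within a constant factor of the counting bound, apart from an additive term of order $\log\Delta\log\log\Delta$ that cannot be avoided in general. When $(\lambda+\log\log\Delta)\log\Delta=o(\rho)$, the cost is asymptotically equal to the counting bound, and dense elimination can save only a vanishing fraction of the directions.

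The results are asymptotic, and our constant $c_\varepsilon$ is very large. We have also not extended the roundoff bound of Coleman and Cai. With overlapping groups an error can reach an entry along many chains of substitutions, so their argument for two-colored trees does not apply. It would be useful to know how many extra groups are needed to keep the growth of error comparable.

Two combinatorial questions remain. Complete graphs show that Theorem 2.3(b) needs a term of order $\lambda$, while our proof gives $\lambda\log\Delta$; we do not know whether the logarithm can be removed. More generally, we do not know whether substitution is asymptotically as economical as unrestricted elimination on every graph with $\rho/(\log\Delta\log\log\Delta)\to\infty$.
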